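# Sharp dimension conditions for the fixed point property of compact Pareto sets in convex multi-objective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the maximization of $n\ge2$ continuous concave functions on a compact convex subset of $\mathbb R^m$, without any strict concavity. Let $k$ bound the dimension of the sets of Pareto-optimal points that share the same objective values. We prove that all compact Pareto sets with parameters $(m,n,k)$ have the fixed point property if and only if $m\le2$, or $k=0$, or $n=2$ and $k=1$. In every other case there is a counterexample with $C^\infty$ objectives and a contractible Pareto set. For $m\le2$ the weak Pareto set has the property even when the objectives are only continuous and quasi-concave. For $m\ge3$, $n\ge3$ and a feasible set with nonempty interior, no Borel condition on the objectives characterizes the property, even among smooth concave problems with compact contractible Pareto sets.

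*Mathematics Subject Classification:* 90C29, 54H25, 54F15, 03E15.

## 1. Introduction

The idea of this paper is to study the fixed point property of a Pareto set when no retraction onto it is available. We do so by examining how the sets of equally good solutions can turn as one moves along the Pareto front.

Throughout, $X\subset\mathbb R^m$ is nonempty, compact and convex, and $F=(f_1,\dots,f_n):X\to\mathbb R^n$, $n\ge2$, is continuous. The problem of maximizing $F$ is called *convex* if every $f_i$ is concave. We use the following sets.

(a) The *Pareto set* $\operatorname{Max}(X,F)$ consists of those $x\in X$ for which no $y\in X$ satisfies $F(y)\ge F(x)$ and $F(y)\ne F(x)$. Its image under $F$ is the *Pareto front*.

(b) The *weak Pareto set* $\operatorname{WMax}(X,F)$ consists of those $x\in X$ for which no $y\in X$ satisfies $f_i(y)>f_i(x)$ for all $i$. It is compact.

(c) The *indifference set* of $x\in\operatorname{Max}(X,F)$ is $\{y\in X:F(y)=F(x)\}$. It equals $\{y\in X:F(y)\ge F(x)\}$, so in a convex problem it is convex.

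The topology of these sets has been studied by many authors. Peleg [14] proved that the front of a convex problem is contractible, and that it is a retract of a compact convex set when it is compact; see also [11]. Warburton [17] proved that the weak Pareto set is connected for quasi-concave objectives. Contractibility under generalized concavity is treated in [3], and simplex structure under strong convexity in [7].

Slavov [16] took up the fixed point property of the Pareto set itself. He assumed that one objective is strictly quasi-concave, which makes every indifference set a point. The example in Section 2 shows that his retraction and fixed point theorems fail as stated, because the Pareto set need not be closed.

Without strictness, even a compact Pareto set need not be a retract of $X$. By Lemma 3 below, the closed $\sin(1/t)$ curve is the Pareto set of a smooth convex problem with two variables and two objectives. This set is also outside the scope of Hagopian's theorem [6] on arcwise connected plane continua.

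Our aims are:

(1) to find all combinations of the number of variables, the number of objectives and the dimension of the indifference sets that force a compact Pareto set of a convex problem to have the fixed point property (Theorem 1);

(2) to prove the property for weak Pareto sets of quasi-concave problems in two variables (Theorem 2);

(3) to show that, with at least three variables and three objectives, the property has no Borel characterization (Theorem 3).

The negative results build on the continua of Kinoshita [9] and Knill [10], surveyed in [4]. The positive result in the plane uses the theorem of Bell [2] and Sieklucki [15].

## 2. Definitions and known results

Compact sets carry the Hausdorff metric. We write $p_C$ for the nearest point map onto a nonempty compact convex set $C$; the point $p_C(y)$ depends continuously on $(C,y)$. We identify $\mathbb R^2$ with $\mathbb C$, with closed unit disc $\mathbb D$ and unit circle $\mathbb S$.

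(a) A space has the *fixed point property* (FPP) if each of its continuous self-maps has a fixed point. The property passes to retracts.

(b) A *continuum* is a nonempty compact connected metric space. It is *indecomposable* if it has more than one point and is not the union of two proper subcontinua. Its proper subcontinua are then nowhere dense. The *composant* of a point is the union of the proper subcontinua containing it. We use the boundary bumping theorem: each component of a proper closed subset of a continuum meets the boundary of that subset [13].

(c) A compact set $G\subset\Delta\times\mathbb R^r$ is *fibred over* $\Delta$ if every fibre $G_u=\{y:(u,y)\in G\}$, $u\in\Delta$, is nonempty and convex.

(d) A subset of a Polish space is *coanalytic* if its complement is a projection of a Borel set. It is *complete coanalytic* if, in addition, every coanalytic subset of a zero-dimensional Polish space is a continuous preimage of it. Such a set is not Borel.

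We need the following published results.

**(A)** (Peleg [14], applied to $F(X)-\mathbb R^n_+$.) If the front of a convex problem is compact, it is a retract of a compact convex set.

**(B)** (Bell [2], Sieklucki [15].) If a plane continuum with connected complement lacks the FPP, its boundary contains an indecomposable continuum.

**(C)** (Mazurkiewicz [12].) Let $Y$ be an indecomposable plane continuum. Call a point of $Y$ *accessible* if it is the end of an arc otherwise disjoint from $Y$. The union of the composants that contain accessible points is of first category in $Y$.

**(D)** (Kinoshita [9].) Let $R(\theta)=\frac2\pi\arctan\theta$ and $\Sigma=\{R(\theta)e^{i\theta}:\theta\ge0\}$. The contractible continuum $(\mathbb D\times\{0\})\cup((\mathbb S\cup\Sigma)\times[0,1])$ lacks the FPP.

**(E)** (Hurewicz; see [8, Section 27.B].) Let $Q\subset\{0,1\}^{\mathbb N}$ be the set of sequences with finitely many ones. In the space of compact subsets of $\{0,1\}^{\mathbb N}$, those contained in $Q$ form a complete coanalytic set.

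**Example.** This variant of the non-closed efficient set of Arrow, Barankin and Blackwell [1] explains our compactness assumption. On $X=[0,1]^2$ take
$$f_1=x,\qquad f_2=-\frac{x^2}{2-y},\qquad f_3=3y-y^2-x^2 .$$
All three functions are concave, and $f_3$ is strictly concave. Suppose $x>0$ and $F(x',y')\ge F(x,y)$. The three inequalities give, in turn, $x'\ge x$, $y'\le y$ and $(x',y')=(x,y)$. The point $(0,1)$ is the only maximizer of $f_3$, and it dominates every other point $(0,y)$. Hence
$$\operatorname{Max}(X,F)=\big((0,1]\times[0,1]\big)\cup\{(0,1)\}.$$
The self-map $(x,y)\mapsto(\max\{x,y\}/2,\,0)$ of this set has no fixed point. The step of [16] that fails here is the lower semicontinuity asserted in its Lemma 5.

## 3. Main results

**Theorem 1.** *Let $m\ge1$, $n\ge2$ and $k\ge0$. The following are equivalent.*

*(i) In every convex problem with $m$ variables, $n$ objectives, a compact Pareto set and indifference sets of dimension at most $k$, the Pareto set has the FPP.*

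*(ii) $m\le2$, or $k=0$, or $(n,k)=(2,1)$.*

*When (ii) fails, there is a counterexample to (i) with $C^\infty$ objectives in which $\operatorname{Max}(X,F)=\operatorname{WMax}(X,F)$ is contractible.*

The proof needs four lemmas. The first two give the positive cases, and the other two give the counterexamples.

**Lemma 1.** *Let $W$ be a plane continuum such that every point outside $W$ is the initial point of a closed half-line disjoint from $W$. Then $W$ has the FPP.*

*Proof.* The complement of $W$ is connected. By (B), it suffices to rule out an indecomposable continuum $Y\subset\partial W$.

For $y\in Y$, choose half-lines that miss $W$, whose initial points tend to $y$, and whose directions converge. Let $H_y$ be the limiting half-line from $y$. If $H_y\cap Y$ has finitely many components, the far end of the component containing $y$ is an accessible point of the composant of $y$. Otherwise call $y$, and the line containing $H_y$, *exceptional*.

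We claim that there are only countably many exceptional lines. By symmetry of the coordinates, it suffices to count the non-vertical ones. Write such a line as the graph of an affine function $\ell$, and fix an exceptional point $y$ that gives it.

Choose two components $Z_1,Z_2$ of $H_y\cap Y$ that do not contain $y$. Choose disjoint compact intervals $I_1,I_2$ with rational ends, avoiding the abscissa of $y$, such that $Z_j$ lies over the interior of $I_j$. Then:

$(*)$ no continuum in $Y\cap(I_j\times\mathbb R)$ has points strictly on both sides of the graph of $\ell$.

Indeed, such a continuum would meet the approximating half-lines.

Let $K_j$ be the component of $Y\cap(I_j\times\mathbb R)$ containing $Z_j$. By boundary bumping it is larger than $Z_j$, so it does not lie in the line. Thus there are signs $s_1,s_2$ and a positive integer $N$ such that each $K_j$ contains a point $(u,v)$ with $s_j(v-\ell(u))>1/N$.

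If there were uncountably many such lines, two distinct ones $\ell,\ell'$ would have the same data $I_1,I_2,s_1,s_2,N$ and satisfy $|\ell-\ell'|<1/N$ on $I_1\cup I_2$. The function $\ell'-\ell$ has at most one zero. After exchanging the lines if necessary, $s_j(\ell'-\ell)>0$ on one of the intervals $I_j$. The continuum $K_j$ belonging to $\ell$ then violates $(*)$ for $\ell'$. This proves the claim.

Every line meets $Y$ in a nowhere dense subset of $Y$. Otherwise, by boundary bumping, $Y$ would contain a segment with nonempty interior in $Y$. So the exceptional points form a set of first category. By (C), so do the remaining points. This contradicts Baire's theorem. ∎

**Lemma 2.** *Let $G\subset[0,1]\times\mathbb R^m$ be fibred over $[0,1]$, with every fibre a point or a segment. Then $G$ has the FPP.*

*Proof.* Suppose $g=(\tau,\gamma):G\to G$ has no fixed point. Choose $\varepsilon>0$ with
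$$|\tau(t,y)-t|+|\gamma(t,y)-y|>4\varepsilon\quad\text{on }G,$$
and extend $\tau,\gamma$ continuously to $[0,1]\times\mathbb R^m$.

For a nonempty compact convex $C\subset G_t$, call $(t,y)$ a *solution for* $(t,C)$ if $y=p_C(\gamma(t,y))$. At a solution,
$$|\tau-t|\le\varepsilon\quad\text{implies}\quad\operatorname{dist}(\gamma,C)=|\gamma-y|>3\varepsilon.\tag{1}$$
In particular, no solution for $(t,G_t)$ has $\tau=t$.

Let $O$ be open in $[0,1]\times\mathbb R^m$, with no solution for $(t,C)$ on its boundary. Write $\deg(t,C,O)$ for the Brouwer degree at $0$ of $y\mapsto y-p_C(\gamma(t,y))$ on $\{y:(t,y)\in O\}$. This number is additive and depends only on which solutions lie in $O$. It equals $1$ if all of them do. It remains defined and unchanged under small changes of $(t,C)$.

Put $D(t)=\deg(t,G_t,\{\tau>t\})$. Then $D(0)=1$ and $D(1)=0$. We show that $D=D(t_0)$ on an interval to the right of each $t_0<1$. Reversing $[0,1]$ replaces $D$ by $1-D$ and gives the same statement on the left. So $D$ is locally constant, which is the desired contradiction.

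*Step 1: one-sided limits.* A *right limit at* $t$ is a Hausdorff limit of fibres $G_{t_l}$ with $t_l>t$ and $t_l\to t$. It is a convex subset of $G_t$. We claim that there is $\delta_t\in(0,\varepsilon]$ such that, for every right limit $C$ at $t$,
$$y\in G_t,\quad t<\tau(t,y)\le t+\delta_t\quad\Longrightarrow\quad\operatorname{dist}(\gamma(t,y),C)<\varepsilon.\tag{2}$$

Otherwise there are points $y_l\to y$ in $G_t$ and right limits $C_l$ with $t<\tau(t,y_l)\to t$ and $\operatorname{dist}(\gamma(t,y_l),C_l)\ge\varepsilon$. For large $l$, the connected set $g(\{t\}\times[y,y_l])$ has diameter less than $\varepsilon/2$. It meets the fibre over every $s\in(t,\tau(t,y_l))$. Hence $\operatorname{dist}(\gamma(t,y_l),C_l)\le\varepsilon/2$, a contradiction.

By (1) and (2), if $C'\subset G_t$ contains a right limit at $t$, no solution for $(t,C')$ has $t<\tau\le t+\delta_t$. The same holds on the left, after decreasing $\delta_t$. We shall deform a one-sided limit $C$ to $G_t$ through the sets $(1-\lambda)C+\lambda G_t$, all of which lie between $C$ and $G_t$.

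*Step 2: solutions sent far to the right.* Fix $t_0<1$. Choose $c\in(t_0,1]$ with $c\le t_0+\delta_{t_0}$ such that all fibres over $[t_0,c]$ lie within $\varepsilon/2$ of one line. Let $e$ be a unit vector along that line. If $I=(t_0,t_0+\eta)\subset(t_0,c)$ is short enough, then:

- (a) $\operatorname{dist}(\gamma(t,y),G_s)\le2\varepsilon$ whenever $s,t\in I$, $y\in G_t$ and $\tau(t,y)=c$;
- (b) $\deg(t,G_t,\{\tau>c\})=D(t_0)$ for $t\in I$.

Statement (a) follows from (2) by passing to convergent subsequences. For (b), let $t_l\downarrow t_0$ and $G_{t_l}\to C$. For large $l$, continuity and Step 1 give
$$\deg(t_l,G_{t_l},\{\tau>c\})=\deg(t_0,C,\{\tau>c\})=\deg(t_0,G_{t_0},\{\tau>c\})=D(t_0).$$

By (a) and (1), if $t\in I$ and $C'\subset G_t$ contains a one-sided limit at $t$, no solution for $(t,C')$ has $\tau=c$.

*Step 3: the remaining solutions.* Consider a solution for any $(t,C')$, with $t\in I$ and $t_0\le\tau\le c$. The vector $\gamma-y$ is longer than $3\varepsilon$, and its component orthogonal to $e$ has length at most $\varepsilon$. So $|\langle\gamma-y,e\rangle|>2\varepsilon$. For $\sigma=\pm1$ put
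$$O_\sigma(a)=\{a<\tau<c,\ \sigma\langle\gamma-y,e\rangle>0\},\qquad d_\sigma(t)=\deg(t,G_t,O_\sigma(t)).$$
Then $D=D(t_0)+d_1+d_{-1}$ on $I$. Fix $\sigma$ and drop the subscript. It remains to prove that $d=0$.

The function $\mu(t)=\max_{x\in G_t}\sigma\langle x,e\rangle$ is bounded and upper semicontinuous. Take a solution for $(t,G_t)$ in $O(t_0)$, with $t\in I$. For $x\in G_t$ we have $\langle\gamma-y,x-y\rangle\le0$. The components orthogonal to $e$ contribute at most $\varepsilon^2$ in absolute value, so $\sigma\langle x-y,e\rangle\le\varepsilon/2$. Since $\gamma\in G_\tau$, it follows that
$$\mu(\tau)\ge\mu(t)+\tfrac32\varepsilon.\tag{3}$$

*Step 4: a partial continuity property.* Let $t_l\to t\in I$ strictly from one side, and let $L$ be the upper limit of $\mu$ at $t$ from that side. We claim that if $\mu(t_l)\ge L-\varepsilon$ for all $l$, then $d(t_l)=d(t)$ for large $l$.

It suffices to treat subsequences with $G_{t_l}\to C$. Choose $a\in I$ on the same side of $t$, with $|a-t|\le\delta_t$, such that $\mu<L+\varepsilon/2$ from $t$ (excluded) to $a$ (included). For large $l$,
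$$d(t)=\deg(t,G_t,O(a))=\deg(t,C,O(a))=\deg(t_l,G_{t_l},O(a))=d(t_l).$$
The first equality follows from Step 1. The second holds because, by Steps 1–3, no solution meets the boundary of $O(a)$ during the deformation. The third is continuity. The last holds because (3) excludes solutions of sign $\sigma$ with $\tau$ between $t_l$ and $a$.

*Step 5: $d$ is constant.* Let $S$ be the relatively closed set of points of $I$ near which $d$ is not constant, and suppose $S\ne\emptyset$. On each component of $I\setminus S$ the function $d$ is constant. By Step 4, it takes the same value at those ends of the component that lie in $I$.

Choose $t\in S$ with $\mu(t)<\inf_S\mu+\varepsilon$. Both one-sided upper limits of $\mu$ at $t$ are at most $\mu(t)$. So Step 4 gives $d(s)=d(t)$ for all $s\in S$ near $t$. Any other point near $t$ lies in a component of $I\setminus S$ that has an end between this point and $t$, possibly $t$ itself. Thus $d$ is constant near $t$, a contradiction.

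*Step 6: the constant is zero.* Choose $t_l\downarrow t_0$ such that $\mu(t_l)$ tends to the right upper limit of $\mu$ at $t_0$, and $G_{t_l}\to C$. If $d\ne0$, there are solutions for $(t_l,G_{t_l})$ in $O(t_l)$. By (3), their values of $\tau$ stay away from $t_0$. A subsequence converges to a solution for $(t_0,C)$ with $t_0<\tau\le c$. This contradicts Step 1. ∎

We next show that every set fibred over a simplex is a Pareto set. The proof uses the standard device of lifting to a paraboloid.

**Lemma 3.** *Let $\Delta\subset\mathbb R^{n-1}$ be a simplex with vertices $a_1,\dots,a_n$. To each $G\subset\Delta\times\mathbb R^r$ fibred over $\Delta$ one can assign an $n$-tuple $F_G$ of concave $C^\infty$ functions on $\mathbb R^{n-1+r}$ such that*
$$\operatorname{Max}(X,F_G)=\operatorname{WMax}(X,F_G)=G$$
*for every compact convex $X\supset G$. The indifference sets are the sets $\{u\}\times G_u$. The map $G\mapsto F_G$ is continuous into the $C^\infty$ topology.*

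*Proof.* Put $q(u,y)=|u|^2$. Given $(u_0,y_0)\notin G$, choose an affine function $\lambda(y)$ that is positive at $y_0$ and negative on $G_{u_0}$. Take $\lambda=1$ if $u_0\notin\Delta$. By compactness of $G$, for small $\kappa>0$ the function $\kappa\lambda(y)-|u-u_0|^2$ is negative on $G$. It is positive at $(u_0,y_0)$, and it has the form $\ell-q$ with $\ell$ affine. Both properties survive a small change that makes the coefficients of $\ell$ rational.

List all rational affine functions as $\ell_1,\ell_2,\dots$. Let $\chi$ be a convex $C^\infty$ function that vanishes exactly on $(-\infty,0]$ and satisfies $0\le\chi'\le1$. The function $q+\chi(\ell_j-q)$ is convex, since its Hessian is
$$(1-\chi')\nabla^2q+\chi''\,\nabla(\ell_j-q)\otimes\nabla(\ell_j-q).$$
Choose $c_j>0$ with $\sum c_j\le1$, so small that $c_j\chi(\ell_j-q)$ has $C^j$ norm at most $2^{-j}$ on the ball of radius $j$. Set
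$$\omega_j(G)=\min\{1,\max\{0,\min_G(q-\ell_j)\}\},\qquad\psi_G=\sum_jc_j\,\omega_j(G)\,\chi(\ell_j-q).$$
Then $\psi_G$ is smooth and nonnegative, vanishes exactly on $G$, and depends continuously on $G$. Also $q+\psi_G$ is convex. Hence the functions
$$f_i(u,y)=-|u-a_i|^2-\psi_G(u,y)$$
are concave.

A point $(u,y)\notin G$ is worse in every objective than any point of $G$ over $p_\Delta(u)$. If $u=\sum w_ia_i$ is a convex combination, the maximizers of $\sum w_if_i$ are exactly the points of $\{u\}\times G_u$. Since $F_G$ is constant on this set, it consists of Pareto points and is their indifference set. ∎

The next example is a fibred version of Knill's cone over a circle with a spiral [10], and the map follows his idea of two opposite rotations. Write $t^i=e^{i\log t}$.

**Lemma 4.** *The set*
$$H=(\{0\}\times\mathbb D)\cup\{(t,s\,t^i):0<t\le1,\ 0\le s\le1\}\subset\mathbb R^3$$
*is fibred over $[0,1]$, is contractible, and lacks the FPP.*

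*Proof.* The set is compact, and its fibres are convex and contain $0$. This gives the first two statements.

Let $\widehat H$ be defined by the same formula with $0<t<\infty$. It retracts onto $H$ by sending $(t,y)$, for $t\ge1$, to $(1,\min\{1,|y|+\log t\})$. Put
$$\alpha(s)=\min\{1,3-4s\},\qquad\beta(s)=\min\{1,\max\{0,4s-1\}\}.$$
For $(t,y)\in H$ and $s=|y|$, define
$$t'=te^{\alpha(s)}+\max\{0,1-4s\},\qquad y'=\beta(s)e^{i\alpha(s)}y/s,$$
with $y'=0$ when $s=0$. This is a continuous map from $H$ to $\widehat H$. Follow it by the retraction, and suppose that $(t,y)$ is fixed.

If $t'\le1$, then $(t',y')=(t,y)$. So $\beta(s)=s$, that is, $s\in\{0,\frac13,1\}$. For $s=0$ we have $t'=et+1\ne t$. For the other two values, $y'=e^{\pm i}y\ne y$.

If $t'>1$, then $t=1$. Now $\log t'\ge1$ when $s\le\frac12$, and $|y'|=1$ when $s\ge\frac12$. So the image is $(1,1)$, and $s=1$. But then $t'=1/e$, a contradiction. ∎

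Fix a triangle $\Delta\supset\mathbb D$. For a compact $K\subset\mathbb D$ put
$$G(K)=(\Delta\times\{0\})\cup(K\times[0,1]).$$
This set is contractible and fibred over $\Delta$, with fibres of dimension at most one.

**Proof of Theorem 1.** Assume (ii), and let $W=\operatorname{Max}(X,F)$ be compact.

If $k=0$, then $F$ is a homeomorphism of $W$ onto the front. So (A) and Brouwer's theorem give the FPP.

If $m\le2$, regard $X$ as a plane set. The front is connected by (A), and $F$ maps the compact set $W$ onto it with connected fibres. So $W$ is a continuum. Every point outside $X$ starts a half-line that misses $X$. Suppose $x\in X$ is dominated by $y$. By concavity, each point $z=x+s(x-y)\in X$ with $s\ge0$ satisfies $F(z)\le F(x)$, so it is also dominated by $y$. Thus Lemma 1 applies.

If $(n,k)=(2,1)$, let $t_1=\max_Xf_1$, and let $t_0$ be the largest value of $f_1$ among the maximizers of $f_2$. If $t_0=t_1$, then $W$ is convex. Otherwise consider
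$$\varphi(t)=\max\{f_2(x):x\in X,\ f_1(x)\ge t\},\qquad t_0\le t\le t_1.$$
This function is concave and satisfies $\varphi(t)<\varphi(t_0)$ for $t>t_0$. So it is strictly decreasing, and the front is its graph. Hence $x\mapsto(f_1(x),x)$ maps $W$ homeomorphically onto a set fibred over $[t_0,t_1]$ whose fibres are the indifference sets. Lemma 2 applies.

Now suppose (ii) fails. Then $m\ge3$, and either $n=2$ and $k\ge2$, or $n\ge3$ and $k\ge1$. In the first case apply Lemma 3 to $H$. In the second, apply it to $G(\mathbb S\cup\Sigma)$, which retracts onto the continuum in (D) and so lacks the FPP. For larger $m$, append zero coordinates to the fibres. For larger $n$, repeat an objective. ∎

For weak Pareto sets in the plane, concavity can be weakened, and compactness is automatic.

**Theorem 2.** *If $m\le2$ and the objectives are continuous and quasi-concave, then $\operatorname{WMax}(X,F)$ has the FPP. For each $m\ge3$ and $n\ge2$ this fails for some problem with concave $C^\infty$ objectives.*

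*Proof.* The weak Pareto set is compact, and it is connected by Warburton's theorem [17]. Suppose $x,y\in X$ and $f_i(y)>f_i(x)$ for all $i$. Let $z=x+s(x-y)\in X$ with $s\ge0$. Quasi-concavity gives $f_i(x)\ge\min\{f_i(y),f_i(z)\}$, so $f_i(z)\le f_i(x)<f_i(y)$ for all $i$. Hence this half-line misses the weak Pareto set, and Lemma 1 applies. The second statement follows from Theorem 1 with $k=2$. ∎

Outside the cases of Theorem 1(ii), one might still hope for a test that decides the FPP of an individual problem. Any test built from countably many inequalities on values and derivatives of the objectives, using countable conjunctions and disjunctions, defines a Borel set. The next theorem excludes all such tests when $m,n\ge3$.

**Theorem 3.** *Let $m\ge3$ and $n\ge3$, and let $X$ have nonempty interior. Let $\mathcal F$ be the Polish space of $n$-tuples of concave $C^\infty$ functions on $\mathbb R^m$. Then*
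$$\{F\in\mathcal F:\operatorname{WMax}(X,F)\text{ has the FPP}\}$$
*is complete coanalytic.*

*Moreover, there is a compact family $\mathcal F_0\subset\mathcal F$ on which $\operatorname{Max}(X,F)=\operatorname{WMax}(X,F)$ is contractible, with indifference sets of dimension at most one, such that the set of $F\in\mathcal F_0$ whose Pareto set has the FPP is not Borel.*

We replace Kinoshita's spiral by a Cantor set of disjoint spirals, some of which carry zigzags that persist near the circle.

For finite binary words $w$, choose nondegenerate closed intervals $J_w\subset[1,2]$ whose lengths tend to zero with the length of $w$. Require $J_{w0}$ and $J_{w1}$ to be disjoint and to lie in the interior of $J_w$. For $b\in\{0,1\}^{\mathbb N}$, let $v(b)$ be the common point of the intervals $J_{b|j}$.

Let $w$ have length $j\ge1$ and contain $\nu(w)$ ones. For each integer $p$ with $\nu(w)\le p\le j$, consider the rectangle
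$$R_{w,p}=[\,j+2^{-p-2},\ j+2^{-p-1}\,]\times J_w .$$
Choose a homeomorphism of $R_{w,p}$ that fixes its boundary and has the following property: each horizontal segment at a height in $J_{w0}\cup J_{w1}$ is mapped to an arc that passes $j$ times between the left third and the right third of the rectangle. To obtain it, take a homeomorphism carrying the midline to a polygonal zigzag. Precede it by one that compresses these segments towards the midline, except near their ends.

The rectangles are locally finite and have disjoint interiors. So these maps, extended by the identity, give a homeomorphism $h$ of the strip $[0,\infty)\times[1,2]$. The map $E(\theta,v)=R(\theta+v)e^{i\theta}$ embeds the strip as a closed subset of the open unit disc. Put
$$\sigma_b(u)=E(h(u,v(b))),\qquad u\ge0,$$
and let $\theta_b(u)$ be the first coordinate of $h(u,v(b))$. Then $\theta_b(u)=u$ for $u\le1$, and
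$$|\theta_b(u)-u|\le2^{-\nu(b|j)-2}\qquad(j\le u\le j+1).\tag{4}$$

For a compact $P\subset\{0,1\}^{\mathbb N}$ define
$$K_P=\mathbb S\cup\{\sigma_b(u):b\in P,\ u\ge0\}.$$
This compact set depends continuously on $P$. The map $(b,u)\mapsto\sigma_b(u)$ is a homeomorphism of $P\times[0,\infty)$ onto $K_P\setminus\mathbb S$. The path components of $K_P$ are $\mathbb S$ and the individual spirals, because the argument along a spiral tends to infinity as it approaches $\mathbb S$.

For $x,x'\in\mathbb D$, consider the broken line that runs straight from $(x,0)$ to $(x',0)$ and then vertically upwards. Write $[x,x';s]$ for its point at path length $s$ from $(x,0)$. This point depends continuously on $(x,x',s)$.

**Lemma 5.** *If $P\not\subset Q$, then $G(K_P)$ lacks the FPP.*

*Proof.* Take $b\in P\setminus Q$. By (4), $\theta_b(u)-u\to0$ as $u\to\infty$. Define $r:K_P\to K_{\{b\}}$ as the identity on $\mathbb S$ and by
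$$r(\sigma_{b'}(u))=\sigma_b\big(u+\theta_{b'}(u)-\theta_b(u)\big).$$
Its displacement tends to zero as $u\to\infty$, uniformly in $b'$. So $r$ is a retraction. The map $(x,s)\mapsto[x,r(x);s]$, extended by the identity on $\Delta\times\{0\}$, retracts $G(K_P)$ onto $G(K_{\{b\}})$.

The diameters of the sets $E(R_{b|j,p})$ tend to zero as $j\to\infty$. Hence the maps chosen on these rectangles alone induce a homeomorphism of $\mathbb D$. It carries the spiral $u\mapsto E(u,v(b))$ to $\sigma_b$. The former is a rotated tail of $\Sigma$, and a homeomorphism of $\mathbb D$ supported near an initial arc slides $\Sigma$ onto this tail before the rotation. Therefore $G(K_{\{b\}})$ retracts onto a copy of the continuum in (D). ∎

**Lemma 6.** *If $P\subset Q$, then $G(K_P)$ has the FPP.*

*Proof.* Suppose $g$ is a continuous self-map of $G(K_P)$ with $|g(z)-z|>4\varepsilon>0$ everywhere. Call $\Delta\times\{0\}$ the *base*. Call the product of a path component of $K_P$ with $(0,1]$ a *wall*. We use the following observation.

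$(**)$ If a continuous map from a locally path-connected space into $G(K_P)$ sends a point into a wall, it sends a neighbourhood of that point into the same wall.

Apply $(**)$ at the points of the compact set of base points whose images have height at least $\varepsilon$. We obtain a finite set $B\subset P$ and a number $U$ such that all these images lie over
$$\mathbb S\cup\bigcup_{b\in B}\sigma_b([0,U]).\tag{5}$$

*Cutting the walls.* Fix $b\in B$. Since $b$ has finitely many ones, we can fix $p$ with $2^{-p}<\varepsilon$ such that $R_{b|j,p}$ is defined for all large $j$. The zigzags in these rectangles give a number $\beta\in(0,\varepsilon)$ with the following property. For every $N$ there are $U<u_0<\dots<u_N$ such that
$$\operatorname{diam}\sigma_b([u_0,u_N])<\varepsilon,\qquad\operatorname{diam}\sigma_b([u_{l-1},u_l])>\beta\quad(1\le l\le N).$$

By uniform continuity, there is $M$ such that every segment $\{x\}\times[0,1]$, $x\in K_P$, splits into $M$ intervals whose images under $g$ have diameter less than $\beta$. Take $N=2M+1$, choose $u_0,\dots,u_N$ as above, and call $\{\sigma_b(u_0)\}\times[0,1]$ the *edge* of $b$.

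Suppose the image of one of the $M$ intervals of the edge meets the wall of $b$ above height $2\varepsilon$. Then the whole image lies in that wall. Its range of parameters $u$ is an interval containing no $[u_{l-1},u_l]$, so it meets at most two of the intervals $(u_{l-1},u_l)$. Since $N>2M$, there is an $l$ such that
$$g(\text{edge of }b)\ \text{ misses }\ \sigma_b\big((u_{l-1},u_l)\big)\times(2\varepsilon,1].\tag{6}$$
Put $U_b=u_0$. Let $\chi_b$ equal $1$ on $[u_0,u_{l-1}]$, equal $0$ on $[u_l,\infty)$, and be linear in between.

*A smaller space.* Let
$$Y=G\Big(\mathbb S\cup\bigcup_{b\in B}\sigma_b([0,U_b])\Big).$$
This is a triangle with an annulus attached along a circle and finitely many discs attached along disjoint arcs. It is a compact contractible absolute neighbourhood retract. So it is locally path-connected and has the FPP [5].

Define $\rho:G(K_P)\to Y$ as follows. On $Y$ it is the identity. On the walls of the spirals with $b\notin B$, it is vertical projection to the base. For $b\in B$ and $u\ge U_b$,
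$$\rho(\sigma_b(u),s)=[\sigma_b(u),\sigma_b(U_b);\chi_b(u)s].$$
The restriction of $\rho$ to each wall is continuous. Also $|\rho(x,s)-(x,0)|\le s$ everywhere, so $\rho$ is continuous at every base point. Although $\rho$ need not be continuous on all of $G(K_P)$, observation $(**)$ shows that $\rho\circ g:Y\to Y$ is continuous.

Let $z$ be a fixed point of $\rho\circ g$, and write $g(z)=(x,s)$. Then
$$4\varepsilon<|\rho(x,s)-(x,s)|\le2s .$$
So $s>2\varepsilon$ and $g(z)\notin Y$. By (5), $z$ is not in the base. It follows that $x=\sigma_b(u)$ with $b\in B$, $u>U_b$ and $\chi_b(u)>0$, and that $z$ lies on the edge of $b$. By (6), $\chi_b(u)=1$. Since $|x-\sigma_b(U_b)|<\varepsilon$, this gives $|\rho(x,s)-(x,s)|\le2\varepsilon$, a contradiction. ∎

**Proof of Theorem 3.** The map $F\mapsto\operatorname{WMax}(X,F)$ has closed graph, so it is a Borel map into the space of compact subsets of $X$. Every continuous self-map of a compact subset of $X$ extends to a continuous self-map of $X$. Consider the pairs $(F,g)\in\mathcal F\times C(X,X)$ such that $g$ maps $\operatorname{WMax}(X,F)$ into itself and fixes none of its points. They form a Borel set, whose projection is the set of $F$ for which the FPP fails. Hence the set in the theorem is coanalytic.

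After an affine change of variables, $X$ contains $\Delta\times[0,1]\times\{0\}$. Apply Lemma 3 to $G(K_P)\times\{0\}$, repeating an objective if $n>3$. This gives a continuous map $P\mapsto F_P\in\mathcal F$ such that both Pareto sets of $F_P$ equal $G(K_P)\times\{0\}$. By Lemmas 5 and 6, this set has the FPP exactly when $P\subset Q$. Now (E) gives completeness. It also gives the second statement, with $\mathcal F_0$ the compact range of the map $P\mapsto F_P$. ∎

The same sets $G(K_P)$ show that the continua in $\mathbb R^3$ with the FPP form a complete coanalytic set. We have not determined whether the FPP of the Pareto set is a Borel condition when $n=2$ and $m\ge3$.

## References

[1] Arrow K., E. Barankin, D. Blackwell, *Admissible points of convex sets*, Contributions to the Theory of Games II, Princeton University Press, 1953, 87–91.

[2] Bell H., *On fixed point properties of plane continua*, Trans. Amer. Math. Soc. 128 (1967), 539–548.

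[3] Benoist J., *Contractibility of the efficient set in strictly quasiconcave vector maximization*, J. Optim. Theory Appl. 110 (2001), 325–336.

[4] Bing R. H., *The elusive fixed point property*, Amer. Math. Monthly 76 (1969), 119–132.

[5] Borsuk K., *Theory of Retracts*, PWN, 1967.

[6] Hagopian C., *A fixed point theorem for plane continua*, Bull. Amer. Math. Soc. 77 (1971), 351–354.

[7] Hamada N., K. Hayano, S. Ichiki, Y. Kabata, H. Teramoto, *Topology of Pareto sets of strongly convex problems*, SIAM J. Optim. 30 (2020), 2659–2686.

[8] Kechris A., *Classical Descriptive Set Theory*, Springer, 1995.

[9] Kinoshita S., *On some contractible continua without fixed point property*, Fund. Math. 40 (1953), 96–98.

[10] Knill R., *Cones, products and fixed points*, Fund. Math. 60 (1967), 35–46.

[11] Luc D. T., *Structure of the efficient point set*, Proc. Amer. Math. Soc. 95 (1985), 433–440.

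[12] Mazurkiewicz S., *Sur les points accessibles des continus indécomposables*, Fund. Math. 14 (1929), 107–115.

[13] Nadler S., *Continuum Theory: An Introduction*, Marcel Dekker, 1992.

[14] Peleg B., *Topological properties of the efficient point set*, Proc. Amer. Math. Soc. 35 (1972), 531–536.

[15] Sieklucki K., *On a class of plane acyclic continua with the fixed point property*, Fund. Math. 63 (1968), 257–278.

[16] Slavov Z., *The fixed point property in convex multi-objective optimization problem*, Acta Univ. Apulensis 15 (2008), 405–414.

[17] Warburton A., *Quasiconcave vector maximization: connectedness of the sets of Pareto-optimal and weak Pareto-optimal alternatives*, J. Optim. Theory Appl. 40 (1983), 537–557.
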